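\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}

\title{The Critical Block Length for Divide-and-Conquer Bayesian Inference\\ in Slowly Mixing Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Srivastava proposed to split a hidden Markov time series into blocks and to condition the likelihood of each block on its predecessor. We determine how long the blocks must be when the hidden chain mixes slowly. Let the switching probabilities be of order $\eps\to0$, let the transition and emission parameters be unknown, and pool the subset posteriors by their geometric mean. We prove that the pooled and true posteriors merge in total variation if and only if the block length $m$ satisfies $m-m_*\to\infty$, where
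\[
m_*=\{\log(1/\eps)-\tfrac32\log\log(1/\eps)\}/\kappa
\]
and $\kappa$ is the smallest Chernoff information between two emission laws. If $m-m_*\to-\infty$, the two posteriors become mutually singular. The number of blocks plays no role, provided that the expected number of switches diverges. For bounded $m-m_*$ we find the limit explicitly: credible intervals undercover, while the efficiency of the posterior mode stays at least $4/5$. Without conditioning, the blocks must be much longer than $1/\eps$. Starting each filter from a frozen pilot estimate of the stationary law gives valid inference strictly below $m_*$, and halves the required length for Gaussian emissions with a common variance.
\end{abstract}

\section{Introduction}

Posterior computation in a hidden Markov model (HMM) is expensive for long series, because each likelihood evaluation traverses all the data. Wang and Srivastava \cite{WS} distribute the work over $K$ blocks $Y_{[1]},\ldots,Y_{[K]}$ of $m$ consecutive observations. For a prior density $\pi$, their $j$th subset posterior is
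\begin{equation}\label{subset}
\tilde\pi_j(\theta)\propto\pi(\theta)\{p_\theta(Y_{[j]}\mid Y_{[j-1]})\}^K,\qquad Y_{[0]}=\emptyset .
\end{equation}
They argue that the mixing of the hidden chain should decide how small $m$ can be. If the smallest transition probability is $\eps$, their sufficient condition asks for blocks of length at least of order $\eps^{-2}\log K$. We ask for the true dependence on $\eps$: \emph{how short can the blocks be before the subset posteriors \eqref{subset}, pooled together, stop reproducing the true posterior?}

Likelihoods with truncated conditioning go back to \cite{Azz,Vec}, and products of unconditioned block likelihoods were studied for HMMs in \cite{Ryd}. Ou, Sen and Dunson \cite{OSD} use the latter for divide-and-conquer inference in general time series. Buffered likelihood gradients are analysed in \cite{Aic}. Recently Fischer \cite{Fis} introduced a banded forward algorithm, which is one-block conditioning with a fixed initial vector. He bounds its log-likelihood error by $Cn\rho^m$, where $n=mK$ and $\rho<1$, and observes that persistent chains probably need longer blocks. These guarantees concern a fixed mixing rate, as do the classical limit theorems for HMMs \cite{BRR,dGS}. They give no critical length, and a uniform error bound of this form becomes small only if $m$ grows like $\log n$.

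Slowly mixing HMMs have been studied mainly for the recovery of the hidden states. Khasminskii and Zeitouni \cite{KZ} found the asymptotic filtering error, Peres and Quas \cite{PQ} the entropy rate, and Kaddouri and Ndaoud \cite{KN} the clustering risk in the Gaussian case. The closest result to ours is due to Pambukyan and Nersisyan \cite{PN}. They show that the best sliding window for decoding the current one of two states, with known means, has length $(1+o(1))\log(1/\eps)$ divided by a Chernoff exponent. Our first-order term also comes from balancing a misclassification probability against a switching probability. The problem here is to show that this balance governs a posterior for unknown parameters, although errors accumulate over arbitrarily many blocks.

Our first contribution is a necessary and sufficient condition on $m$ (Theorem \ref{thm1}). The critical length is logarithmic in the mixing time, does not involve $K$, and is located up to a bounded number of observations. At this length almost no block contains a switch. For comparison, unconditioned blocks work if and only if $\eps m\to\infty$ (Theorem \ref{thm3}). Conditioning on one block therefore reduces the required length exponentially.

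Our second contribution is to identify what goes wrong at the threshold. Up to negligible terms, the product of the conditional likelihoods is the true likelihood multiplied by the likelihood of a \emph{logistic regression of the hidden state of each block on the data in that block}. This extra factor counts the occupation frequencies of the chain a second time. It carries information of order $Km^{-1/2}e^{-\kappa m}$, whereas the data carry information of order $K\eps m$ about the transition rates. Miscalibration of composite posteriors is a familiar phenomenon \cite{PRV}; Theorem \ref{thm2} computes it exactly here. The extra factor depends on the parameter essentially only through the initial law of the filter. Freezing that law removes the effect (Theorem \ref{thm3}).

\section{Divide-and-Conquer Inference in Slowly Mixing HMMs}

\subsection{Setup and Background}

The hidden chain $(X_i)$ is stationary on $\{1,\ldots,S\}$, $S\ge2$, with transition matrix
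\[
Q_{ab}=\eps e^{\alpha_{ab}}\quad(a\ne b),\qquad Q_{aa}=1-\eps\sum_{b\ne a}e^{\alpha_{ab}} .
\]
The number $\eps$ only sets the scale; all the $\alpha_{ab}$ are unknown. The stationary law $r_\alpha$ is smooth in $\alpha$ and does not depend on $\eps$. Given the chain, the observations are independent, and $Y_i$ has density
\[
g(y\mid\phi_a)=\exp\{\phi_a^\top s(y)-\psi(\phi_a)\}\quad\text{when }X_i=a .
\]
The parameter is $\theta=(\alpha,\phi)$ with $\phi=(\phi_1,\ldots,\phi_S)$. We write $\ell(\theta)=\log p_\theta(Y_1,\ldots,Y_n)$ and denote the true posterior by $\Pi_n$.

\subsection{Subset Likelihoods}

Let $n=mK$ and $Y_{[j]}=(Y_{(j-1)m+1},\ldots,Y_{jm})$. For a probability vector $\nu$, let $p_{\theta,\nu}$ be the density of a stretch of observations when the first hidden state of that stretch has law $\nu$. The sum of the one-block conditional log-likelihoods, with every filter started from $\nu$, is
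\begin{equation}\label{ltilde}
\tilde\ell(\theta,\nu)=\sum_{j=2}^K\log p_{\theta,\nu}(Y_{[j-1]},Y_{[j]})-\sum_{j=2}^{K-1}\log p_{\theta,\nu}(Y_{[j]}).
\end{equation}
The subset posteriors \eqref{subset} use $\nu=r_\alpha$, and we put $\tilde\ell(\theta)=\tilde\ell(\theta,r_\alpha)$. The unconditioned, or split-data, log-likelihood is $\ell^{\rm sp}(\theta)=\sum_{j=1}^K\log p_\theta(Y_{[j]})$.

\subsection{Combination Scheme}

The combination rule in \cite{WS} recentres individually normal subset posteriors, ideally at the full-data maximum likelihood estimator. When $\eps m\to0$, a typical subset sees no switch, so the information on $\alpha$ has to be accumulated across subsets. We therefore study the \emph{pooled posterior} $\tilde\Pi_n$, with density
\[
\tilde\pi_n(\theta)\propto\prod_{j=1}^K\tilde\pi_j(\theta)^{1/K}\propto\pi(\theta)e^{\tilde\ell(\theta)} .
\]
This is the target of product-type combination algorithms \cite{Sco,Nei}, and for independent data it equals $\Pi_n$. Replacing $\tilde\ell(\theta)$ by $\ell^{\rm sp}(\theta)$ defines $\Pi_n^{\rm sp}$. Replacing it by $\tilde\ell(\theta,\hat r)$, for an estimator $\hat r$ held fixed as $\theta$ varies, defines $\Pi_n^{\rm fr}$.

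\section{Theoretical Properties}

\subsection{Setup}

The true value $\theta_0=(\alpha_0,\phi_0)$ is fixed, $r_0=r_{\alpha_0}$, and $\PP,\EE$ refer to $\theta_0$. We assume the following throughout.
\begin{enumerate}[label=($A_{\arabic*}$)]
\item The exponential family is minimal, its natural parameter space $\mathcal N$ is open, and $\phi_{0,1},\ldots,\phi_{0,S}$ are distinct.
\item The parameter space $\Theta\subset\RR^{S(S-1)}\times\mathcal N^S$ is fixed and compact, with $\theta_0$ in its interior. No point of $\Theta$ has a nontrivial permutation of $\phi_0$ as its emission component. The prior density is fixed, positive and continuous on $\Theta$.
\item Limits are taken along a sequence with $\eps\to0$, $m\to\infty$, $K\ge2$ and $T:=n\eps\to\infty$.
\end{enumerate}
Assumption $(A_1)$ covers Gaussian, Poisson and categorical emissions. The permutation condition fixes the labels, as an ordering constraint does. The expected number of switches is of order $T$, which may diverge at any speed.

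We use no result from \cite{WS}. In particular we do not need Assumption $(A_8)$(iii) of its arXiv version, that the prediction filter converges to $r_0$. That assumption forces independent observations, since the expected distance between the filter and $r_0$ is nondecreasing in the number of observations conditioned on.

Put $L=\log(1/\eps)$ and $g_a=g(\cdot\mid\phi_{0,a})$, and let $\KL(a,b)$ be the Kullback--Leibler divergence of $g_a$ from $g_b$. Define
\[
\kappa=\min_{a\ne b}\max_{0\le u\le1}\Big(-\log\int g_a^{1-u}g_b^u\Big),\qquad
\bar\kappa=\min_{a\ne b}\Big\{\frac1{\KL(a,b)}+\frac1{\KL(b,a)}\Big\}^{-1},\qquad
m_*=\frac{L-\frac32\log L}{\kappa}.
\]
These are the smallest Chernoff information, the smallest resistor-average distance \cite{JS}, and the critical length. One always has $\bar\kappa>\kappa$ (Lemma \ref{chern}), so
\[
c_*:=\max\{1/\bar\kappa,\,1/(2\kappa)\}<1/\kappa .
\]

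The local parameter is $t=D(\theta-\theta_0)$, where $D$ multiplies $\alpha$ by $\sqrt T$ and $\phi$ by $\sqrt n$. The normalized information matrix of the complete data is $I=\diag(I_\alpha,I_\phi)$. Here $I_\alpha$ is diagonal with entries $r_0(a)e^{\alpha_{0,ab}}$, and $I_\phi$ is block diagonal with blocks $r_0(a)\nabla^2\psi(\phi_{0,a})$.

Finally, draw a state from $r_0$ and then $m$ independent observations from that state. Let $q$ be the vector of posterior state probabilities in this experiment, and set
\begin{equation}\label{Jm}
V_m=\EE\{\diag(q)-qq^\top\},\qquad J_m=\frac{R^\top V_mR}{\eps m},
\end{equation}
where $R$ is the Jacobian of $\theta\mapsto(\log r_\alpha(a))_a$ at $\theta_0$. The $\phi$ columns of $R$ are zero.

\subsection{Main Results}

We first describe the benchmark. To first order, hiding the path costs nothing.

\begin{proposition}\label{bvm}
Let $\hat\theta$ maximize $\ell$ on $\Theta$. Then $D(\hat\theta-\theta_0)\Rightarrow N(0,I^{-1})$, and
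$\|\Pi_n-N(\hat\theta,(DID)^{-1})\|_{\TV}\to0$ in probability.
\end{proposition}

\begin{theorem}\label{thm1}
Let $d_n=\|\tilde\Pi_n-\Pi_n\|_{\TV}$.
\begin{enumerate}[label=(\roman*)]
\item If $m-m_*\to\infty$, then $d_n\to0$ in probability.
\item If $m-m_*\to-\infty$, then $d_n\to1$ in probability.
\item If $m-m_*$ is bounded, then $\PP(d_n\ge c)\to1$ for some $c>0$.
\end{enumerate}
Consequently $d_n\to0$ in probability if and only if $m-m_*\to\infty$.
\end{theorem}

The same block length thus serves for every sample size with $n\eps\to\infty$. The next theorem describes the transition.

\begin{theorem}\label{thm2}
Suppose that $m-m_*$ is bounded. Then $\|J_m\|$ is bounded away from zero and infinity. Along any subsequence on which $J_m\to J$, a maximizer $\tilde\theta$ of $\tilde\ell$ satisfies
\[
\big\|\tilde\Pi_n-N\big(\tilde\theta,\{D(I+J)D\}^{-1}\big)\big\|_{\TV}\to0\quad\text{in probability},
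\]
\[
\big(D(\hat\theta-\theta_0),\,D(\tilde\theta-\hat\theta)\big)\Rightarrow\big(I^{-1/2}\zeta_1,\,(I+J)^{-1}J^{1/2}\zeta_2\big),
\]
where $\zeta_1,\zeta_2$ are independent standard normal vectors. The limiting covariance of $D(\tilde\theta-\theta_0)$ satisfies
\begin{equation}\label{eff}
I^{-1}\preceq I^{-1}+(I+J)^{-1}J(I+J)^{-1}\preceq\tfrac54I^{-1}.
\end{equation}
The upper bound is attained in some direction exactly when $I^{-1}J$ has the eigenvalue $1$.
\end{theorem}

In the critical window, the pooled posterior is narrower than the true one, and its centre is noisier. The loss of efficiency is bounded by a constant that does not depend on the model. The loss of coverage can be severe, as Section \ref{example} shows. Inference on the emission parameters is unaffected.

Our last theorem compares one-block conditioning with its two natural variants.

\begin{theorem}\label{thm3}
\begin{enumerate}[label=(\roman*)]
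\item $\|\Pi_n^{\rm sp}-\Pi_n\|_{\TV}\to0$ in probability if and only if $\eps m\to\infty$.
\item If $\hat r-r_0=O_{\PP}(T^{-1/2})$ and $\liminf m/L>c_*$, then $\|\Pi_n^{\rm fr}-\Pi_n\|_{\TV}\to0$ in probability.
\end{enumerate}
\end{theorem}

When $m/L$ converges to a point of $(c_*,1/\kappa)$, the same blocks give an asymptotically exact posterior with frozen initialization and an asymptotically singular one with stationary initialization. The pilot $\hat r$ may use all the data and need not be efficient. Empirical moments of $Y_i$ have error $O_\PP(T^{-1/2})$, so any smooth consistent moment estimator of the mixing weights qualifies. It needs one pass over the blocks.

\section{An Illustrative Example}\label{example}

Take two states with $\alpha_0=0$ and unit-variance Gaussian emissions, whose unknown means differ by $\delta$. Then $\kappa=\delta^2/8$ and $\bar\kappa=\delta^2/4$. Stationary initialization needs blocks of about $8L/\delta^2$ observations. Frozen initialization works with $(4+\eta)L/\delta^2$ observations for any $\eta>0$.

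Consider the stationary log-odds $\log\{r_\alpha(1)/r_\alpha(2)\}=\alpha_{21}-\alpha_{12}$. The only nonzero eigenvalue of $I^{-1}J_m$ is $\lambda_m=4(V_m)_{11}/(\eps m)$. Exponential tilting gives
\[
(V_m)_{11}=\tfrac12e^{-\kappa m}\,\EE\{2\cosh(Z/2)\}^{-1},\quad Z\sim N(0,m\delta^2),
\qquad\text{so}\qquad
\lambda_m\sim\frac{\sqrt{2\pi}\,e^{-m\delta^2/8}}{\delta\,\eps\,m^{3/2}} .
\]
Suppose $\lambda_m\to\lambda\in(0,\infty)$. After multiplication by $T$, the limiting normal posterior of the log-odds has variance $4/(1+\lambda)$, while its centre has sampling variance $4\{1+\lambda/(1+\lambda)^2\}$. An equal-tailed $95\%$ credible interval therefore has limiting coverage
\[
2\Phi\Big(1.96\big/\sqrt{1+\lambda+\lambda/(1+\lambda)}\Big)-1 .
\]
This is about $0.78$ at $\lambda=1$ and $0.43$ at $\lambda=10$, and it tends to zero as $\lambda\to\infty$. Removing one observation from each block multiplies $\lambda$ by $e^{\delta^2/8}$.

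\section{Discussion}

For one-block conditioning, the critical length is the length at which misclassifying a block becomes as rare as finding a switch in it. The mixing time enters only through its logarithm.

Our results concern the pooled distribution, and not the cost of sampling from it. They assume fixed, distinct emission laws in an exponential family and switching probabilities of a common order. The constant $c_*$ in Theorem \ref{thm3}(ii) is proved to be sufficient; we do not prove that it is necessary.

\appendix

\section{Preliminaries and Technical Lemmas}

\subsection{Preliminaries}

Constants $c,C>0$ do not depend on $\eps,m,K$. Let $\mathcal V$ be a compact convex set of positive probability vectors whose relative interior contains every $r_\alpha$ arising from $\Theta$. Put $\vartheta=(\theta,\nu)$, $\vartheta_0=(\theta_0,r_0)$, and
\[
\Omega(\delta)=\{\vartheta\in\operatorname{conv}(\Theta)\times\mathcal V:|\phi-\phi_0|\le\delta\}.
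\]
We call the coordinates of $(\alpha,\nu)$ \emph{slow} and those of $\phi$ \emph{fast}. A random function $E(\vartheta)$ is \emph{negligible} if, for some $\delta_0>0$,
\[
\sup_{\Omega(\delta_0)}\frac{|E(\vartheta)|}{1+|t|^2+T|\nu-r_0|^2}\to0\quad\text{in probability}.
\]
After substituting $\nu=r_\alpha$, or $\nu=\hat r$ as in Theorem \ref{thm3}(ii), such a function is $o_\PP(1)(1+|t|^2)$.

A window is an interval of times. For a given window, $N$ is the number of switches in it and $\Xi=\sum_i(1+|s(Y_i)|)$, summed over it. The \emph{guess} from a stretch of observations is the state $a$ that maximizes $\prod_ig_a(Y_i)$. We use four elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item All entries of $Q$ are at least $c\eps$, so $Q^k$ has Dobrushin coefficient at most $e^{-c\eps k}$. Hence the occupation frequencies $\bar r$ of $X_1,\ldots,X_n$ satisfy $\bar r-r_0=O_\PP(T^{-1/2})$. In a window of length $w$, $N$ is stochastically dominated by a binomial$(w,C\eps)$ variable.
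\item If the path is constant on a stretch of length $l$, the guess is wrong with probability at most $Se^{-\kappa l}$. For $l_0=\lceil2L/\kappa\rceil$, the guess from $l_0$ observations equals the state throughout the stretch and at the next time, except with probability $O(\eps L)$.
\item In a window of length $w$, $\EE e^{u\Xi}\le e^{Cuw}$ for all small $u\ge0$.
\item Let $\xi_j$ be the same function of $(X,Y)$ on the translates by $jm$ of a window of length at most $2m$. Let $\mathsf b$ bound $|\EE\,\xi_1\one\{X_i=a\}|$ for all $a$ and both endpoints $i$ of its window; one may take $\mathsf b=\EE|\xi_1|$. Then a sum of at most $K$ consecutive terms satisfies
\[
\Var\sum_j\xi_j\le CK\{\EE\xi_1^2+\mathsf b^2/(\eps m)\}.
\]
\end{enumerate}
For (F4), the Markov property and (F1) bound the covariance at lag $k\ge3$ by $C\mathsf b^2e^{-c\eps m(k-2)}$.

Fix a state $a_*$ in a pair that attains $\kappa$. Let $z$ be the direction in parameter space with $z_{a_*b}=-1$ for all $b\ne a_*$ and all other coordinates zero. The balance equations give
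\begin{equation}\label{dir}
r_{\alpha+uz}(a)\propto r_\alpha(a)e^{u\one\{a=a_*\}} .
\end{equation}
Put $\beta=m^{-1/2}e^{-\kappa m}$ and $\gamma=\beta/(\eps m)=K\beta/T$.

\subsection{Technical lemmas}

\begin{lemma}\label{chern}
We have $\kappa<\bar\kappa\le\min_{a\ne b}\KL(a,b)$, $\|V_m\|\asymp(V_m)_{a_*a_*}\asymp\beta$, and $\|J_m\|\asymp\gamma$. Moreover $\gamma\to0$, $\gamma\asymp1$ or $\gamma\to\infty$ according as $m-m_*$ tends to $\infty$, is bounded, or tends to $-\infty$.
\end{lemma}
\begin{proof}
The function $u\mapsto-\log\int g_a^{1-u}g_b^u$ is strictly concave. On $(0,1)$ it lies strictly below its endpoint tangents $u\KL(a,b)$ and $(1-u)\KL(b,a)$, which cross at the resistor-average distance. This gives the first claim.

Let $u\in(0,1)$ be the maximizer and $\kappa_{ab}$ the maximum. Under the law proportional to $g_a^{1-u}g_b^u$, the sum $\Sigma=\sum_{i\le m}\log(g_b/g_a)(Y_i)$ is a centred nondegenerate random walk with all moments. By the Berry--Esseen theorem, it lies in any unit interval with probability $O(m^{-1/2})$, and in a large fixed interval around zero with probability at least $cm^{-1/2}$. As in \cite{BR}, it follows that
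\[
\int\min(g_a^{\otimes m},g_b^{\otimes m})=e^{-m\kappa_{ab}}\,\EE_{\rm tilt}\min(e^{-u\Sigma},e^{(1-u)\Sigma})\asymp m^{-1/2}e^{-m\kappa_{ab}} .
\]
Since $xy/(x+y)\asymp\min(x,y)$, the entry $(V_m)_{aa}=\EE q_a(1-q_a)$ is comparable to the maximum of these integrals over $b\ne a$. The rows of $V_m$ sum to zero, so \eqref{dir} gives $z^\top J_mz=(V_m)_{a_*a_*}/(\eps m)$.

Finally, $-\log\gamma=\kappa m+\frac32\log m-L$ is bounded at $m=m_*$, and its slope in $m$ lies between $\kappa$ and $\kappa+\frac32$.
\end{proof}

Let $N_{ab}$ count the transitions from $a$ to $b$. The complete-data log-likelihood ratio, without its initial term, is
\[
\Lambda(\theta)=\sum_{a,b}N_{ab}\log\frac{Q_{ab}(\alpha)}{Q_{ab}(\alpha_0)}+\sum_{i=1}^n\log\frac{g(Y_i\mid\phi_{X_i})}{g_{X_i}(Y_i)} .
\]
Put $\Delta=(\Delta_\alpha,\Delta_\phi)=D^{-1}\nabla\Lambda(\theta_0)$.

\begin{lemma}\label{complete}
We have $\Delta\Rightarrow N(0,I)$, and $\Lambda=t^\top\Delta-\frac12t^\top It+o_\PP(1)$ uniformly for bounded $t$. With probability tending to one, $\Lambda\le|\Delta||t|-c|t|^2$ on $\Theta$. Also
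\begin{equation}\label{occ}
\sqrt T\,\big(\bar r(a)/r_0(a)-1\big)_a=RI^{-1}\Delta+o_\PP(1).
\end{equation}
\end{lemma}
\begin{proof}
By (F1), $N_{aa}/n\to r_0(a)$. Hence the Hessian of $\Lambda$ in $t$ converges, uniformly on $\operatorname{conv}(\Theta)$, to minus the block diagonal matrix with entries $r_0(a)e^{\alpha_{ab}}$ and $r_0(a)\nabla^2\psi(\phi_a)$. This gives both expansions.

The scores $N_{ab}-N_{aa}Q_{ab}/Q_{aa}$ at $\theta_0$ are martingales with bounded increments. Their predictable covariance, divided by $T$, tends to $I_\alpha$. Given $X$, the vector $\Delta_\phi$ is a normalized sum of independent centred vectors. The martingale and Lyapunov central limit theorems give $\Delta\Rightarrow N(0,I)$.

Another martingale variance bound gives $N_{aa}/Q_{aa}=n\bar r(a)+O_\PP(\sqrt T)$. So $\bar\alpha_{ab}=\log\{N_{ab}/(T\bar r(a))\}$ satisfies $\sqrt T(\bar\alpha-\alpha_0)=I_\alpha^{-1}\Delta_\alpha+o_\PP(1)$. The numbers of entrances to and exits from a state differ by at most one. Thus $\bar r$ solves the balance equations for $\bar\alpha$ up to $O(1/T)$, and $\bar r=r_{\bar\alpha}+O_\PP(1/T)$. The delta method gives \eqref{occ}.
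\end{proof}

\begin{lemma}\label{far}
Let $\ell'$ be $\ell$, $\ell^{\rm sp}$, $\tilde\ell$ or $\tilde\ell(\cdot,\hat r)$, with $\hat r$ consistent. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, $\ell'(\theta)-\ell'(\theta_0)\le-cn$ for all $\theta\in\Theta$ with $|\phi-\phi_0|\ge\delta$.
\end{lemma}
\begin{proof}
Let $k_\theta(a)=\max_b\int g_a\log g(\cdot\mid\phi_b)$ and $\xi_i=s(Y_i)-\EE\{s(Y_i)\mid X_i\}$. We claim that, for a window $W$ of length $w\to\infty$,
\begin{equation}\label{lln}
\EE\sup_{\Theta\times\mathcal V}\Big|\log p_\vartheta(Y_W)-\sum_{i\in W}k_\theta(X_i)\Big|=o(w).
\end{equation}
The difference is at most $\log\sum_xp_\vartheta(x)\exp(\sum_i\phi_{x_i}^\top\xi_i)$, where $x$ runs over paths. Cut $W$ into cells of fixed length $l$, and bound the sum cell by cell, uniformly in the starting state. Each cell contributes at most
\[
\log\Big\{\exp\Big(C\Big|\sum\xi_i\Big|\Big)+C\eps l\exp\Big(C\sum|\xi_i|\Big)\Big\}.
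\]
By dominated convergence, its mean is at most $C\sqrt l+o(1)$. Letting $l\to\infty$ gives the upper bound.

For the lower bound, keep only the path on which $x_i$ is a fixed maximizer in $k_\theta(X_i)$. It switches only when $X$ does. The difference is then at least
\[
-C\Big(1+\eps w+LN+\sum_a\Big|\sum_{i:X_i=a}\xi_i\Big|\Big),
\]
whose mean is $o(w)$. This proves \eqref{lln}.

Summing over the windows in $\ell'$ and using (F1), we get, uniformly in $\theta$,
\[
n^{-1}\{\ell'(\theta)-\ell'(\theta_0)\}\to-\sum_ar_0(a)\min_b\KL\{g_a,g(\cdot\mid\phi_b)\}.
\]
The limit is continuous. It vanishes only if $\phi$ is a permutation of $\phi_0$, so $(A_2)$ completes the proof.
\end{proof}

\begin{lemma}\label{criteria}
Let $\ell'$ be as in Lemma \ref{far}, and let $\Pi'$ have density proportional to $\pi e^{\ell'}$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\ell'-\ell'(\theta_0)=\Lambda+E+o_\PP(1)(1+|t|^2)$ uniformly on $\{|\phi-\phi_0|\le\delta_0\}$, and that $E\le O_\PP(1)|t|$ there. Suppose also that $E=t^\top\xi-\frac12t^\top Jt+o_\PP(1)$ on bounded sets, with $\xi=O_\PP(1)$ and $J\succeq0$ fixed. Put $t'=(I+J)^{-1}(\Delta+\xi)$. In the coordinate $t$, the maximizer of $\ell'$ is $t'+o_\PP(1)$, and $\|\Pi'-N(t',(I+J)^{-1})\|_{\TV}\to0$ in probability.
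\item Assume the conclusion of Proposition \ref{bvm}. Suppose that on each ball $|t|\le M$ we have $\ell'-\ell=E+o_\PP(1)$ uniformly. Suppose also that, with probability tending to one, the second derivative of $E$ in $t$ along $z$ is at most $-\lambda$ on the ball, where the deterministic sequence $\lambda$ does not depend on $M$. If $\lambda\ge c$, then $\|\Pi'-\Pi_n\|_{\TV}\ge c'>0$ with probability tending to one. If $\lambda\to\infty$, this distance tends to one in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $\Theta$ we have $|t|^2\le Cn$. Lemmas \ref{complete} and \ref{far} therefore give $\ell'-\ell'(\theta_0)\le O_\PP(1)(1+|t|)-c|t|^2$ on all of $\Theta$. Thus the maximizer is tight, and the integral of $\pi e^{\ell'-\ell'(\theta_0)}$ over $|t|>M$ is small in probability for large $M$. On $|t|\le M$ use the quadratic expansion and the continuity of $\pi$.

(ii) On the ball, $\log(d\Pi'/d\Pi_n)$ equals $E$ plus a constant, up to $o_\PP(1)$. A function on an interval with second derivative at most $-\lambda$ takes values in $[-2\eta,2\eta]$ on a set of length at most $C\sqrt{\eta/\lambda}$. The normal approximation of $\Pi_n$ has bounded conditional densities along $z$. Hence, for each fixed $\eta>0$,
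\[
p:=\Pi_n\{|\log(d\Pi'/d\Pi_n)|\le\eta\}\le C\sqrt{\eta/\lambda}+\Pi_n(|t|>M)+o_\PP(1).
\]
The total variation distance is at least $\frac12(1-e^{-\eta})(1-p)$, and also at least $1-p-2e^{-\eta}$. Let $M\to\infty$, taking $\eta$ small in the first case and large in the second.
\end{proof}

\section{Windows Much Longer than $L$}

On a window $W$ of length $w$, the complete-data log-likelihood ratio of $\vartheta$ to $\vartheta_0$, including the initial term, has the form $\eta(\vartheta)^\top B$. The slow coordinates of $B$ are the indicators of the first state, the counts $N_{ab}$ for $a\ne b$, and $\eps N_{aa}$. Their coefficients are $O(|\alpha-\alpha_0|+|\nu-r_0|)$. The fast coordinates are those of $\sum_i\one\{X_i=a\}(1,s(Y_i))$, with coefficients $O(|\phi-\phi_0|)$.

Let $\sigma(Y_W)\subset\Gc\subset\sigma(X_W,Y_W)$ and $Z=B-\EE(B\mid\Gc)$. The log-likelihood ratio of the data $\Gc$ is
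\begin{equation}\label{missing}
\log\EE(e^{\eta^\top B}\mid\Gc)=\eta^\top B-\eta^\top Z+F(\eta),\qquad F(\eta)=\log\EE(e^{\eta^\top Z}\mid\Gc)\ge0 .
\end{equation}
Passing from complete to observed data in this way follows the idea of \cite{LY}. We need estimates that are uniform in the parameter and can be summed over many windows.

\begin{lemma}\label{cells}
Let $\xi_1,\ldots,\xi_k$ be the same function of $(X,Y)$ on successive cells of length $l\le1/\eps$, together with the state following the cell. If $\EE e^{u_*|\xi_1|}-1\le\delta\le1$, then for $|u|\le u_*/4$
\[
\log\EE\exp\Big\{u\sum_j(\xi_j-\EE\xi_j)\Big\}\le Ck\{\delta+\delta^2/(\eps l)\}u^2 ,
\]
where $C$ depends on $u_*$.
\end{lemma}
\begin{proof}
Let $f_j$ be the conditional mean of $\xi_j$ given the first state of its cell, so $|f_j|\le C\delta$. The variables $\xi_j-f_j$ are martingale differences. By Taylor's formula, their conditional moment generating functions at $2u$ are at most $1+C\delta u^2$.

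Split $\sum_j(f_j-\EE f_j)$ into $M=\lceil1/(\eps l)\rceil$ residue classes. By (F1), the chain in each class has Dobrushin coefficient at most $e^{-c}$. The Doob martingale of each class sum therefore has increments bounded by $C\delta$. The Azuma--Hoeffding and H\"older inequalities bound the log moment generating function of the whole sum by $CMk\delta^2u^2$. Combine the two parts by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{resid}
Suppose $w/L\to\infty$. For every coordinate $Z_k$ of $Z$,
\[
\EE e^{uZ_k}\le e^{v_ku^2}\quad(|u|\le u_*),\qquad
\EE\sup_{0<|u|\le u_*}u^{-2}\log\EE(e^{uZ_k}\mid\Gc)\le Cv_k .
\]
For slow coordinates, $u_*$ is any fixed number and $v_k=o(\eps w)$. For fast coordinates, $u_*>0$ is small enough and $v_k=o(w)$.
\end{lemma}
\begin{proof}
\emph{Step 1: Reduce the first bound to an estimator of $B_k$.} Let $\xi$ be the centred error of any estimator of $B_k$ based on $Y_W$. Then $Z_k=\xi-\EE(\xi\mid\Gc)$. By Cauchy--Schwarz and Jensen,
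\[
\EE e^{uZ_k}\le(\EE e^{2u\xi}\,\EE e^{-2u\xi})^{1/2}.
\]
It suffices to construct estimators whose errors satisfy the first bound.

\emph{Step 2: Slow coordinates.} Use cells of length $l=\lfloor\min(\sqrt{wL},L^2)\rfloor$, so that $L\ll l\ll w$. Guess the first and last states of each cell from its first and last $l_0$ observations. Estimate its count $N_{ab}$ by the indicator that the guesses are $(a,b)$. The error vanishes unless a guess is wrong or the cell has two or more switches, and it is at most $N+1$. By (F1) and (F2), Lemma \ref{cells} applies with $\delta=C(\eps L+\eps^2l^2)=o(\eps l)$. This gives $v_k=o(\eps w)$.

Estimate $\eps N_{aa}$ by $\eps l$ times the indicator that the first guess is $a$; then $\delta=C\eps^2l^2$. Estimate both statistics by zero on the last incomplete cell, which adds $O(\eps l)$ to $v_k$. The first state of $W$ is guessed with error probability $O(\eps L)=o(\eps w)$.

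\emph{Step 3: Fast coordinates.} Use cells of length $l_0$, and replace the path on each cell by its guess. The error is at most $\Xi$ and is nonzero with probability $O(\eps L)$. By H\"older's inequality and (F3), we may take
\[
\delta=C(\eps L)^{4/5}e^{Cu_*l_0}\le\eps^{3/4}
\]
for small $u_*$. Lemma \ref{cells} gives $v_k=O(w\eps^{1/2})$. The last incomplete cell uses the guess from the last $l_0$ observations.

\emph{Step 4: The supremum.} Write $F_k(u)=\log\EE(e^{uZ_k}\mid\Gc)$ and $u_0=\min(u_*,v_k^{-1/2})$. Since $\EE(Z_k\mid\Gc)=0$, for $|u|\le u_0$ we have
\[
F_k(u)/u^2\le2u_0^{-2}\,\EE\{\cosh(u_0Z_k)-1\mid\Gc\}.
\]
The right side has mean at most $4v_k$.

If $u_0<u_*$, set $u_i=\min(2^iu_0,u_*)$ until $u_*$ is reached. The function $F_k$ is increasing on $[0,u_*]$, so on $[u_0,u_*]$
\[
F_k(u)/u^2\le4v_k+4\sum_iu_i^{-2}\{F_k(u_i)-v_ku_i^2\}_+ .
\]
Each positive part has mean at most $\EE\exp\{F_k(u_i)-v_ku_i^2\}\le1$, and $\sum_iu_i^{-2}\le Cv_k$. Negative $u$ are treated in the same way.
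\end{proof}

\begin{proposition}\label{long}
\begin{enumerate}[label=(\roman*)]
\item For any $\sigma$-field between $\sigma(Y_1^n)$ and $\sigma(X_1^n,Y_1^n)$, the log-likelihood ratio of $\vartheta$ to $\vartheta_0$ is $\Lambda(\theta)$ plus a negligible function.
\item If $m/L\to\infty$, the same holds for $\tilde\ell(\vartheta)-\tilde\ell(\vartheta_0)$. Moreover $\ell^{\rm sp}(\theta)-\ell^{\rm sp}(\theta_0)=\Lambda(\theta)+E_{\rm sp}(\alpha)-E_{\rm sp}(\alpha_0)$ up to a negligible function, where
\[
E_{\rm sp}(\alpha)=\sum_{j=1}^{K-1}\big\{\log r_\alpha(X_{jm+1})-\log Q_{X_{jm}X_{jm+1}}(\alpha)\big\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
If $B$ has $p$ coordinates, H\"older's inequality gives $F(\eta)\le p^{-1}\sum_kF_k(p\eta_k)$. By Lemma \ref{resid}, for small $\delta_0$,
\[
\EE\sup_{\Omega(\delta_0)}\frac{F(\eta(\vartheta))}{\eps w(|\alpha-\alpha_0|^2+|\nu-r_0|^2)+w|\phi-\phi_0|^2}=o(1),\qquad \EE Z_k^2\le2v_k .
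\]
The initial term $\log\{\nu(X_1)/r_0(X_1)\}$ is negligible. Taking $w=n$ in \eqref{missing} proves (i).

For (ii), apply \eqref{missing} with $\Gc=\sigma(Y_W)$ to each window of one or two blocks. The complete-data terms add up to the stated main terms. The sum of the terms $F$ is negligible by Markov's inequality.

The linear terms have mean zero. Since $Z_k$ is orthogonal to functions of $Y_W$, we may subtract a guess from the indicator of an endpoint state. By (F2) and Cauchy--Schwarz, (F4) then holds with $\mathsf b^2\le Cv_k\eps L$. The sum of the $Z_k$ over windows has variance at most $CKv_k(1+L/m)$. This is $o(T)$ for slow coordinates and $o(n)$ for fast ones, so the linear terms are negligible too.
\end{proof}

\section{Blocks of Length $O(L)$}

In this section $m=O(L)$, and constants may depend on the bound for $m/L$. Switches near the edge of a window cannot be detected, and they are no longer a small fraction of all switches. We cancel their effect exactly by revealing one hidden state in each block, at a time chosen from the data. The rule that selects this time is a decoder with an erasure option, in the spirit of \cite{For}. It depends on $\theta_0$ and is used only in the proof.

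Fix $\kappa'\in(\kappa,\bar\kappa)$. Below,
\[
\sigma=\delta_\eps\,\eps m+C(me^{-\kappa'm}+e^{-2\kappa m})
\]
for a suitable sequence $\delta_\eps\to0$ with $\delta_\eps m\ge1$. Always $\sigma=o(\eps m+\beta)$. If $\liminf m/L>c_*$, we choose $\kappa'$ close to $\bar\kappa$ and obtain, for some $\delta>0$,
\begin{equation}\label{good}
\sigma=o(\eps m),\qquad L^8(\sigma+\beta)=O(\eps^{1/2+\delta}).
\end{equation}

\begin{lemma}\label{anchor}
For one block $Y=(Y_1,\ldots,Y_m)$, there are an event $\Ec\in\sigma(Y)$, a time $\tau(Y)\in\{1,m\}$ and a state $\hat U(Y)$ such that $U=X_{\tau(Y)}$ satisfies
\[
\PP(\Ec,\,\hat U\ne U)\le\sigma,\qquad\PP(\Ec^c,\,N\ge1)\le\sigma,\qquad\max_a\PP(\Ec^c\mid X\equiv a)\to0 .
\]
\end{lemma}
\begin{proof}
Let $\hat a,\hat b$ be the guesses from the first and last $\lceil\sqrt m\rceil$ observations. Say that a state $c$ is \emph{rejected} if $\prod_i(g_{x_i}/g_c)(Y_i)\ge e^{\kappa'm}$ for some path $x$ with at most one switch. If all states other than $\hat a$ are rejected, put $(\tau,\hat U)=(1,\hat a)$. Otherwise, if all states other than $\hat b$ are rejected, put $(\tau,\hat U)=(m,\hat b)$. Let $\Ec$ be the union of these two cases, and put $(\tau,\hat U)=(1,\hat a)$ outside it.

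Given $X\equiv c$, an error on $\Ec$ requires that $c$ be rejected. By Markov's inequality and a union bound, this has probability at most $S^2me^{-\kappa'm}$.

Now condition on a path $x$ that is constant, or has one switch at distance more than $\lceil\sqrt m\rceil$ from both ends. Uniformly in $x$, with probability tending to one, $\hat a=x_1$ and $\hat b=x_m$. In that case $\hat U=U$. By Chebyshev's inequality, uniformly in $x$,
\[
\sum_i\log(g_{x_i}/g_c)(Y_i)=\sum_i\KL(x_i,c)+O_\PP(\sqrt m).
\]
The sum on the right is at least $\bar\kappa m$ for every state $c$ that $x$ does not visit. If $x$ switches from $a$ to $b$, it is also at least $\bar\kappa m$ for one of $c=a,b$, because
\[
\max\{u\KL(a,b),(1-u)\KL(b,a)\}\ge\bar\kappa\qquad(0\le u\le1).
\]
So, with probability tending to one, all states are rejected except possibly one, which is $x_1$ or $x_m$. Then $\Ec$ occurs.

The paths with a switch have total probability $O(\eps m)$. Those not covered above have probability $O(\eps\sqrt m+\eps^2m^2)=o(\eps m)$.
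\end{proof}

Let $U_j$ be the state selected by this rule in block $j$. Given $Y_{[j]}$, the selected time is fixed. The Markov property therefore shows that $(Y_{[j]},U_j)_j$ is a Markov chain under every $\vartheta$, with a kernel that does not depend on $\nu$. Put
\[
G_j=\log p_\vartheta(U_j\mid Y_{[j]}),\qquad G_{j-1,j}=\log p_\vartheta(U_{j-1},U_j\mid Y_{[j-1]},Y_{[j]}),
\]
where each window is started from $\nu$. Substitution in \eqref{ltilde} gives the exact identity
\begin{equation}\label{identity}
\tilde\ell(\vartheta)=\log p_\vartheta(Y_1^n,U_1,\ldots,U_K)+\sum_{j=2}^{K-1}G_j-\sum_{j=2}^KG_{j-1,j}.
\end{equation}
Proposition \ref{long}(i) handles the first term. The main part of $G_j$ is the logistic log-likelihood
\[
G_j^\circ(\vartheta)=\one\{N_j=0\}\log p_\vartheta(U_j\mid Y_{[j]},N_j=0),
\]
where $N_j$ is the number of switches within block $j$. Let $\Omega_1=\Omega(\eps^{1/10})$.

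\begin{lemma}\label{deriv}
Let $\partial$ be a partial derivative of order one or two. The first two moments of $\sup_{\Omega_1}|\partial(G_j-G_j^\circ)|$ and $\sup_{\Omega_1}|\partial G_{j-1,j}|$ are $O(\sigma)$ if $\partial$ involves only slow coordinates, and $O(L^8\sigma)$ in general. Those of $\sup_{\Omega_1}|\partial G_j^\circ|$ are $O(L^8(\sigma+\beta))$. They are $o(\eps m)$ if $\partial$ involves $\alpha$ but not $\phi$.
\end{lemma}
\begin{proof}
\emph{Step 1: Derivatives of a log-ratio.} Let $f_x$ be positive smooth functions, and let $\mathcal A\subset\mathcal B$ be finite nonempty index sets. Call $\log(\sum_{\mathcal B}f_x/\sum_{\mathcal A}f_x)$ a \emph{log-ratio with mass} $\chi=\sum_{\mathcal B\setminus\mathcal A}f_x/\sum_{\mathcal B}f_x$.

The gradient of $\log\sum f_x$ is the mean of $\nabla\log f_x$ under weights proportional to $f_x$. Its Hessian is the mean of $\nabla^2\log f_x$ plus the covariance of $\nabla\log f_x$, as in \cite{Lou}. The weights on $\mathcal A$ and $\mathcal B$ are at total variation distance $\chi$. So if the relevant derivatives of every $\log f_x$ are bounded by $M\ge1$, the first and second derivatives of the log-ratio are at most $CM\chi$ and $CM^2\chi$.

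We apply this with $f_x(\vartheta)$ the joint density of a path $x$ and the observations in a window of one or two blocks. We can always take $M=C\Xi$. For slow derivatives and paths with $N(x)\le1$, we can take $M=C$. With $A=C\exp(C|\phi-\phi_0|\Xi)$, we have
\begin{equation}\label{ratio}
f_x(\vartheta)/f_x(\vartheta_0)\le AC^{N(x)}\ \text{ for all }x,\qquad
A^{-1}\le f_x(\vartheta)/f_x(\vartheta_0)\le A\ \text{ if }N(x)\le1 .
\end{equation}
On $\{\Xi\le L^2\}$, $A$ is bounded on $\Omega_1$. By (F3), the complementary event contributes less than any power of $\eps$ to all the moments below, since $\chi\le1$.

\emph{Step 2: Remove paths with several switches.} Put $\omega=1$ if $N(X)\ge2$, and otherwise put
\[
\omega=\min\Big\{1,\sum_{N(x)\ge2}C^{N(x)}f_x(\vartheta_0)/f_X(\vartheta_0)\Big\}.
\]
There are $O(m)$ paths with $N\le1$. Summing over them and integrating out the observations gives
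\[
\EE\omega\le\PP(N\ge2)+Cm\,\EE(C^N\one\{N\ge2\})=O(\eps^2m^3).
\]
Let $U$ denote the selected state or states of the window, and $Y$ its observations. If $N(X)\le1$, then $\log p_\vartheta(U\mid Y)$ differs from $\log p_\vartheta(U\mid Y,N\le1)$ by two log-ratios, each with mass at most $A^2\omega$. If $N(X)\ge2$, it is itself minus a log-ratio, with mass at most $1=\omega$. We may therefore replace it by
\[
\one\{N(X)\le1\}\log p_\vartheta(U\mid Y,N\le1),
\]
at a cost of $O(\eps^{3/2})=O(\sigma)$ in each moment.

For the remaining log-ratios, \eqref{ratio} shows that it suffices to prove $\EE\chi(\vartheta_0)=O(\sigma)$. Let $\PP^\circ=\PP(\cdot\mid N\le1)\le2\PP$. Under $\PP^\circ$, let $(U',N')$ be a conditionally independent copy of $(U,N)$ given $Y$.

\emph{Step 3: Two blocks.} Here the expected mass is at most $\PP^\circ(U\ne U')$. This is at most twice the error probability under $\PP^\circ$ of any estimator of $U$. Estimate the selected state of each block by $\hat U$ if $\Ec$ occurs in that block, and otherwise by the guess from both blocks.

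Errors on $\Ec$, and errors off $\Ec$ with a switch in that block, have probability at most $2\sigma$. The event that $\Ec$ fails in a constant block while there is a switch elsewhere in the window has probability $o(\eps m)$. Without any switch, the guess fails with probability at most $Se^{-2\kappa m}$. The total is $O(\sigma)$.

\emph{Step 4: One block.} By Lemma \ref{anchor},
\begin{equation}\label{replica}
\PP^\circ(U\ne U',N=1)\le\PP^\circ(\Ec^c,N=1)+2\PP^\circ(\Ec,\hat U\ne U)=O(\sigma).
\end{equation}
This handles the event $N(X)=1$, on which $G_j^\circ=0$.

Suppose now that $X\equiv a$. For $i=0,1$, let $a_i$ and $b_i$ be the sums of $f_x$ over paths with $i$ switches whose selected state is, respectively, equal to and different from $a$. With $Z_0=a_0(a_0+a_1+b_0)$, the difference to be bounded is
\[
\log\frac{a_0+a_1}{a_0+a_1+b_0+b_1}-\log\frac{a_0}{a_0+b_0}
=\log\frac{Z_0+a_1b_0}{Z_0}-\log\frac{Z_0+a_0b_1}{Z_0}.
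\]
Both terms on the right are log-ratios indexed by pairs of paths. Call their masses $\chi_1$ and $\chi_2$. Evaluate at $\vartheta_0$, and normalize so that $a_0+a_1+b_0+b_1=1$. Then $a_0=\PP^\circ(X\equiv a\mid Y)$, and
\[
a_0\chi_2=a_0b_1,\qquad a_0\chi_1\le\min\{a_0,\,a_1b_0/(1-b_1)\}\le2a_0b_1+2a_1b_0 .
\]
Sum over $a$ and average over $Y$. The result is $O(\sigma)$ by \eqref{replica} and the symmetry of the two copies.

\emph{Step 5: The logistic term.} On $\{N_j=0\}$, $-G_j^\circ$ is a log-ratio over constant paths. Its expected mass at $\vartheta_0$ is $O(\beta)$ by Lemma \ref{chern}. On these paths, $\alpha$ enters $\log f_x$ only through $(m-1)\log Q_{aa}$, whose derivatives are $O(\eps m)$. Every derivative involving $\alpha$ but not $\phi$ is therefore at most $C\eps m\chi$. This proves the last two claims.
\end{proof}

Let $q_j=p_{\vartheta_0}(\cdot\mid Y_{[j]},N_j=0)$ be the vector of state probabilities, and let $u_a=\log\{\nu(a)/r_0(a)\}$. Define
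\begin{equation}\label{H}
H(\nu)=\sum_{j=2}^{K-1}\{G_j^\circ(\theta_0,\nu)-G_j^\circ(\vartheta_0)\}
=\sum_{j=2}^{K-1}\one\{N_j=0\}\Big(u_{U_j}-\log\sum_aq_j(a)e^{u_a}\Big).
\end{equation}

\begin{proposition}\label{short}
If $m=O(L)$ and $\liminf m/L>c_*$, then $\tilde\ell(\theta,\nu)-\tilde\ell(\vartheta_0)=\Lambda(\theta)+H(\nu)$ up to a negligible function.
\end{proposition}
\begin{proof}
By \eqref{identity} and Proposition \ref{long}(i), it suffices to show that the increment from $\vartheta_0$ of
\begin{equation}\label{rem}
\sum_j(G_j-G_j^\circ)-\sum_jG_{j-1,j}+\sum_j\{G_j^\circ(\theta,\nu)-G_j^\circ(\theta_0,\nu)\}
\end{equation}
is negligible.

On $\Omega_1$, use Taylor's formula. For the last sum, first expand in $\theta$ and then expand its $\theta$-gradient in $\nu$, so that every derivative used involves $\theta$. By Lemma \ref{deriv} and \eqref{good}, the slow derivatives that occur have first two moments $o(\eps m)$. Those involving $\phi$ have first two moments $O(\eps^{1/2+\delta})$.

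All gradients at $\vartheta_0$ have mean zero, being scores of conditional likelihoods. By (F4), their sums have variance $o(T)$ in slow coordinates and $O\{K(\eps^{1/2+\delta}+\eps^{2\delta})\}=o(n)$ in fast ones. By Markov's inequality, the summed second derivatives are uniformly $o_\PP(T)$ in slow coordinates and $o_\PP(n\eps^{1/2})=o_\PP(\sqrt{nT})$ otherwise. So \eqref{rem} is negligible on $\Omega_1$.

On $\Omega(\delta_0)\setminus\Omega_1$ we have $|t|^2\ge n\eps^{1/5}$, and a cruder bound suffices. Let $G$ be $G_j$ or $G_{j-1,j}$. Let $\chi^\circ=1-p_{\vartheta_0}(U\mid Y,N\le1)$ if $N(X)\le1$, and $\chi^\circ=0$ otherwise. By (F2), $\EE(\chi^\circ+\omega)=O(\eps m+e^{-\kappa m})=O(\eps^{1/2})$. Step 1 of Lemma \ref{deriv} and \eqref{ratio} give
\[
\sup_{\Omega(\delta_0)}|G(\vartheta)-G(\vartheta_0)|\le C\Xi\min\{1,\,e^{C\delta_0\Xi}(\chi^\circ+\omega)\}\le C\Xi\,e^{C\delta_0\Xi}(\chi^\circ+\omega)^{1/2}.
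\]
By Cauchy--Schwarz and (F3), the mean is $O(L\eps^{1/4-C\delta_0})=o(\eps^{1/5})$ for small $\delta_0$. Also $\sup_{\mathcal V}|H|=O_\PP(K\beta)$. Hence the increment of \eqref{rem} is $o_\PP(n\eps^{1/5})$ on this set.
\end{proof}

\section{Proofs of the Main Results}

By passing to subsequences, we may assume that either $m/L\to\infty$ or $m=O(L)$.

\subsection{Proof of Proposition \ref{bvm}}

Apply Proposition \ref{long}(i) with $\nu=r_\alpha$, and then Lemma \ref{criteria}(i) with $E=0$. This also gives $D(\hat\theta-\theta_0)=I^{-1}\Delta+o_\PP(1)$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Lemma \ref{chern} gives the claim about $\|J_m\|$. We prove the rest whenever $m=O(L)$, $\gamma=O(1)$ and $J_m\to J$, allowing $J=0$. Then $\liminf m/L\ge1/\kappa>c_*$, so Proposition \ref{short} applies. It remains to analyse $H(r_\alpha)$.

\emph{Step 1: Expand $H$.} Let $e_a$ be the coordinate vectors of $\RR^S$. The function \eqref{H} is concave in $u$, with gradient
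\[
\Gamma=\sum_{j=2}^{K-1}\one\{N_j=0\}(e_{U_j}-q_j)
\]
at $u=0$. This vector has mean zero. By (F4), its variance is at most $CK\{\beta+\beta^2/(\eps m)\}=O(T)$. Concavity gives $H(r_\alpha)\le u^\top\Gamma\le O_\PP(1)|t|$.

Put $w_a=\PP(X_1=a\mid N_1=0)$ and $V^\circ=\EE\{\diag(q_1)-q_1q_1^\top\mid N_1=0\}$. Then $w_a=r_0(a)\{1+O(\eps m)\}$, and hence $V^\circ=V_m+O(\eps m\beta)$. By (F4), the Hessian of $H$ at $u=0$ is $-KV_m+o_\PP(T)$. Its third derivatives are uniformly $O_\PP(K\beta)=O_\PP(T)$ for bounded $u$. Since $u=Rt/\sqrt T+O(|t|^2/T)$, on bounded sets we get
\[
H(r_\alpha)=t^\top\xi-\tfrac12t^\top Jt+o_\PP(1),\qquad\xi=R^\top\Gamma/\sqrt T .
\]

\emph{Step 2: Compute the conditional mean of $\Gamma$.} Bayes' formula gives
\[
\EE(e_a-q_1\mid X_1=\cdots=X_m=a)=V^\circ e_a/w_a .
\]
Let $K_a$ count the blocks $2\le j\le K-1$ on which $X\equiv a$. The mean of $K_a/w_a$ does not depend on $a$, and the rows of $V^\circ$ sum to zero. Hence
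\[
\EE(\Gamma\mid X)=V^\circ\big((K_a-\EE K_a)/w_a\big)_a .
\]
The difference $K\bar r(a)-K_a$ comes from the two end blocks and the blocks with a switch. By (F4), its centred value is $O_\PP(\sqrt T)$. Since $\|V^\circ\|=O(\eps m)\to0$, equation \eqref{occ} yields
\[
R^\top\EE(\Gamma\mid X)/\sqrt T=JI^{-1}\Delta+o_\PP(1).
\]

\emph{Step 3: Find the joint limit.} Given $X$, the vector $\zeta=R^\top\{\Gamma-\EE(\Gamma\mid X)\}/\sqrt T$ is a sum of independent centred terms of size $O(T^{-1/2})$. We have $K_a/K\to r_0(a)$ and
\[
\sum_aw_a\EE\{(e_a-q_1)(e_a-q_1)^\top\mid X_1=\cdots=X_m=a\}=V^\circ .
\]
Centring changes each term by $O(\beta^2)$. So the conditional covariance of $\zeta$ tends to $J$.

The conditional covariance between $\zeta$ and $\Delta_\phi$ is $O(KL^2\eps m/\sqrt{nT})=O(L^2\sqrt\eps)$, by truncating $\Xi$ at $L^2$. Lyapunov's theorem, applied to the blocks given $X$, shows that $(\zeta,\Delta_\phi)$ is asymptotically normal with covariance $\diag(J,I_\phi)$. Since $\Delta_\alpha$ is a function of $X$,
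\[
(\Delta,\zeta)\Rightarrow N(0,I)\otimes N(0,J).
\]

\emph{Step 4: Conclude.} Lemma \ref{criteria}(i) gives the normal approximation, with precision $I+J$ and centre
\[
(I+J)^{-1}(\Delta+JI^{-1}\Delta+\zeta)+o_\PP(1)=I^{-1}\Delta+(I+J)^{-1}\zeta+o_\PP(1).
\]
For \eqref{eff}, diagonalize $I^{-1/2}JI^{-1/2}$ and use $0\le\lambda/(1+\lambda)^2\le1/4$. The upper bound is an equality only at $\lambda=1$. \qed

\subsection{Proof of Theorem \ref{thm1}}

(i) If $m/L\to\infty$, use Proposition \ref{long}(ii) and Lemma \ref{criteria}(i). If $m=O(L)$, then $\gamma\to0$, and the preceding proof applies with $J=0$. In both cases $\tilde\Pi_n$ has the same normal approximation as $\Pi_n$.

(ii) Here $m=O(L)$ and $\gamma\to\infty$, so $\sigma=o(\beta)$. Bounded sets of $t$ eventually lie in $\Omega_1$. By \eqref{identity} and Proposition \ref{long}(i), on such sets
\[
\tilde\ell-\ell=\text{const}+\sum_jG_j^\circ(\theta,r_\alpha)+E_1(\theta)+o_\PP(1),
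\]
where $E_1=\sum_j(G_j-G_j^\circ)-\sum_jG_{j-1,j}$ is evaluated at $\nu=r_\alpha$. By Lemma \ref{deriv}, the second $\alpha$-derivatives of $E_1$ are uniformly $O_\PP(K\sigma)=o_\PP(K\beta)$.

Move $\alpha$ along $z$. By \eqref{dir}, the log-weight of $a_*$ relative to the other states in $G_j^\circ$ has first derivative $1+O(\eps m)$ and second derivative $O(\eps m)$. Together with \eqref{ratio}, this bounds the second derivative of $G_j^\circ$ above by $-c\xi_j+C\eps m$, where
\[
\xi_j=\one\{N_j=0,\ \Xi_j\le L^2\}\,q_j(a_*)\{1-q_j(a_*)\}
\]
and $\Xi_j$ refers to block $j$. By Lemma \ref{chern}, $\EE\xi_j\asymp\beta$. By (F4),
\[
\Var\Big(\sum_j\xi_j\Big)\big/(K\beta)^2\le C\{1/(K\beta)+1/T\}\to0 .
\]
So Lemma \ref{criteria}(ii) applies with $\lambda=cK\beta/T=c\gamma\to\infty$.

(iii) By Theorem \ref{thm2}, along subsequences the normal approximations of the two posteriors have precisions $I$ and $I+J$. Here $J$ ranges over a compact set of nonzero matrices. The distance between such normal laws is bounded below, whatever their centres. \qed

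\subsection{Proof of Theorem \ref{thm3}}

(i) Suppose $\eps m\to\infty$, so that $K=o(T)$. The Hessian of $E_{\rm sp}$ is $O(K)$. Its gradient at $\alpha_0$ has mean zero and, by (F4), variance $O(K)$. Thus $E_{\rm sp}(\alpha)-E_{\rm sp}(\alpha_0)$ is negligible. Proposition \ref{long}(ii) and Lemma \ref{criteria}(i) give the convergence.

Otherwise, pass to a subsequence on which $\eps m$ is bounded. By \eqref{dir}, the second derivative of $\log r_\alpha(a)$ along $z$ is $-r_\alpha(a_*)\{1-r_\alpha(a_*)\}\le-c$ for every $a$. That of $\log Q_{ab}$ is $O(\eps)$. If $m/L\to\infty$, Lemma \ref{criteria}(ii) therefore applies to $E_{\rm sp}$ with $\lambda=cK/T=c/(\eps m)\ge c'$.

If $m=O(L)$, write $\log p_\theta(Y_{[j]})$ as $\log f_X$ plus the log-ratio with $\mathcal A=\{X\}$. The second derivative of $\log f_X$ along $z$ is at most $-c+O(\eps m)$. Steps 1 and 2 of Lemma \ref{deriv}, together with (F2), show that the supremum over $\Omega_1$ of the second slow derivatives of the log-ratio has mean $O(\eps m+e^{-\kappa m})=o(1)$. On bounded sets, $\ell$ is within $o_\PP(1)$ of a quadratic in $t$ with Hessian $-I$. Hence Lemma \ref{criteria}(ii) applies with $\lambda=cK/T\to\infty$.

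(ii) Use Proposition \ref{long}(ii) if $m/L\to\infty$, and Proposition \ref{short} if $m=O(L)$. Evaluate the expansion at $(\theta,\hat r)$ and at $(\theta_0,\hat r)$, and subtract. The term $H(\hat r)$ cancels. Since $T|\hat r-r_0|^2=O_\PP(1)$,
\[
\tilde\ell(\theta,\hat r)-\tilde\ell(\theta_0,\hat r)=\Lambda(\theta)+o_\PP(1)(1+|t|^2)
\]
uniformly on $\{|\phi-\phi_0|\le\delta_0\}$. Lemma \ref{criteria}(i) completes the proof. \qed

\end{document}
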